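# Nearly Tight Deterministic Bounds For Online Convex Optimization With Switching Costs and $k$ Servers on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with switching costs when the algorithm controls $k$ servers on the real line. In each step a nonnegative convex function is revealed and the servers may move. The algorithm pays their total movement plus the smallest value of the function at any server. For one server the optimal competitive ratio is 2. For $k$ servers the optimal deterministic ratio was known to lie between $k$ and $4k$. We prove a deterministic lower bound of $(5k+1)/3$ and give a deterministic algorithm with ratio at most $1.771k+0.27$. The two bounds differ by less than 7% for every $k$.

We also settle two special cases for deterministic algorithms. For functions on the half-line that are steep to the left of their minimizer, the optimal ratio is exactly $ke/(e-1)$. For functions $\alpha|x-r|$ with $r$ in a known set of $k+1$ points, the supremum over such sets of the optimal ratio is exactly $2+(k-1)e/(e-1)$.

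## 1 Introduction

An online algorithm keeps $k$ servers at locations $x_1\le\dots\le x_k$ on the real line. At time $t$ it is shown a convex function $f_t:\mathbb R\to[0,\infty)$ that attains its minimum. It relocates its servers, paying the total distance traveled, and then pays the *hit cost* $\min_i f_t(x_i)$. We call this problem $k$-OCO. The case $k=1$ is online convex optimization with switching costs (OCO).

An algorithm is $c$-competitive if $\mathrm{ALG}\le c\cdot\mathrm{OPT}+b$ on every input. Here OPT is the optimal offline cost with $k$ servers, and $b$ may depend on the initial locations but not on the requests. All algorithms below are deterministic unless stated otherwise. We write $\sigma=e/(e-1)\approx1.582$.

### 1.1 Motivation and Related Results

OCO models a resource whose operating point is expensive to change, such as the capacity of a data center. In $k$-OCO there are several such resources, and each task goes to the one that suits it best.

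Bansal et al. [3] give a 2-competitive algorithm for OCO. It maintains a probability distribution and stands at its mean. They also give a 3-competitive memoryless algorithm, and a lower bound of 1.86 that separates OCO from ski rental, whose randomized ratio is $\sigma$ [10]. Antoniadis and Schewior [2] and Albers and Quedenfeld [1] raised the lower bound to 2. So for one server the ratio of [3] cannot be improved.

Our starting point is a remark in [3] that their potential function is a fractional form of the one for Double Cover, the $k$-competitive algorithm for the $k$-server problem on the line [8]. The problem $k$-OCO contains both OCO and this $k$-server problem. We ask how far the method of [3] extends to it, and whether the optimal ratios 2 and $k$ simply multiply.

The closest earlier work is by Bubeck, Rabani and Sellke [7], who introduced the problem under the name $k$-chasing of convex functions. They combine Double Cover with a memoryless rule from [3] to obtain a $4k$-competitive algorithm. They also show that for $k\ge2$ no finite ratio is possible in two or more dimensions. The best earlier lower bound we know of for $k\ge2$ is the bound $k$ inherited from the $k$-server problem [11].

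There are other server problems in which a request need not be reached. If a request can be rejected for a fixed penalty, which is a nonconvex hit cost, the optimal ratio on the line is $2k+1$ [5]. In $k$-page migration [4] the hit cost is a fixed multiple of the distance to the nearest server. In facility reallocation [9] it is a sum of such distances over several clients.

### 1.2 Our Results

**Lower Bound.** In Section 5 we show that no deterministic algorithm for $k$-OCO has ratio below $(5k+1)/3$. The construction uses $k+1$ points whose gaps grow rapidly, and functions with two linear pieces.

The adversary runs a reference algorithm and always pulls it away from the online algorithm. For one server, comparison with a reference algorithm appears in [1, 2]. Separation of scales is a familiar tool for task systems [6]. The new difficulty is that a single request involves two servers. We tune the speed of each reference server to the location of its right neighbor so that all requests have the same amortized cost.

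**Algorithm.** In Section 3 we give an algorithm $\mathcal D$ with ratio at most $1.771k+0.27$. This is less than $2k$ for every $k\ge2$, so the two ratios do not multiply. The growth rate of our bound is
$$B=1+\frac1{2(\sqrt e-1)}=1.7707\ldots.$$
Each server keeps a distribution, updated as in [3]. The two servers next to the minimizer update theirs by equal amounts, as in Double Cover. Each server then stands at the mean of a *distorted* version of its distribution. The distortion generalizes the exponential rule for ski rental [10].

**Exact Ratios.** Call $f$ *one-sided* if it has a minimizer $r$ and its slope is at most $-2$ everywhere to the left of $r$. Such a function models a task that needs capacity at least $r$ and pays for any excess (see Section 3.1). For one-sided functions on $[0,\infty)$, the optimal deterministic ratio is exactly $k\sigma$.

Call $f$ *vee-shaped* if $f(x)=\alpha|x-r|$. For these functions we prove a deterministic lower bound of $2+(k-1)\sigma$. We match it when the minimizers come from a known set of $k+1$ points.

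The upper bounds are in Section 4 and the lower bounds in Section 5. In both cases each additional server costs exactly one ski rental. Since $5/3>\sigma$, general convex functions have a strictly larger cost per server.

## 2 Reduction From Distributions to Locations

We first describe how one server is controlled. Subtracting the minimum of a request lowers the online and offline costs equally. So we assume that the current request $f$ has a minimizer $r$ with $f(r)=0$. We write $f'$ for the right derivative.

A *profile* is a nonincreasing function $z:\mathbb R\to[0,1]$ that equals 1 sufficiently far to the left and 0 sufficiently far to the right. We think of $z(y)$ as the probability mass to the right of $y$, and we identify profiles that agree almost everywhere. A *distortion* is an increasing, continuously differentiable bijection $p:[0,1]\to[0,1]$.

A server with profile $z$ and distortion $p$ stands at
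$$x=\int_{\mathbb R}\big(p(z(y))-\mathbf 1[y<0]\big)\,dy .$$
Equivalently, $x=\mathbb E[X]$, where $\Pr[X>y]=p(z(y))$ for almost every $y$.

For $\lambda\in[0,1]$ we define two operations on a profile.

- A *rightward push* replaces $z(y)$ by $\min\{1,\,z(y)+\lambda|f'(y)|/2\}$ for all $y<r$.
- A *leftward push* replaces $z(y)$ by $\max\{0,\,z(y)-\lambda f'(y)/2\}$ for all $y\ge r$.

By convexity of $f$, the result $\tilde z$ is again a profile. The push is *full* if $\lambda=1$. Full pushes are the two halves of the update rule of [3], written in terms of tail probabilities.

A push *sweeps* the region $S=\{(y,u):u\text{ lies between }z(y)\text{ and }\tilde z(y)\}$. Its *size* is the area of $S$. The size is continuous and nondecreasing in $\lambda$, and it determines $\tilde z$. Integrals over $S$ are with respect to $du\,dy$.

► **Lemma 2.1.** *Suppose that a push sweeps $S$ and leaves the server at $x$.*

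1. *The server moves a distance $\iint_S p'(u)$ in the direction of the push.*
2. *If the push is rightward and full, and $x\le r$, then $f(x)\le2\iint_S(1-p(u))$. If it is leftward and full, and $x\ge r$, then $f(x)\le2\iint_S p(u)$.*
3. *Let $o\in\mathbb R$. For a rightward push, the part of $S$ with $y\ge o$ has area at most $f(o)/2$. For a leftward push, the same holds for the part with $y<o$.*

**Proof.** Part 1 follows from the definition of the location.

For part 2, consider a rightward push. The convex function
$$f^{<}(v)=\int_{y<r}|f'(y)|\,\mathbf 1[v\le y]\,dy$$
agrees with $f$ on $(-\infty,r]$. Jensen's inequality gives
$$f(x)\le\mathbb E[f^<(X)]=\int_{y<r}|f'(y)|\,\big(1-p(\tilde z(y))\big)\,dy .$$
The integrand vanishes where $\tilde z(y)=1$. Elsewhere $|f'(y)|=2(\tilde z(y)-z(y))$, and $1-p(\tilde z(y))\le1-p(u)$ for all $u\le\tilde z(y)$. This gives the bound.

For part 3, the area in question is zero if $o\ge r$. Otherwise it is at most $\frac12\int_o^r|f'|=f(o)/2$. Leftward pushes are symmetric in both parts. ◀

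## 3 The Algorithm $\mathcal D$ and its Analysis

Server $i$ has a fixed distortion $p_i$ and a profile $z_i$. Initially $z_i(y)=\mathbf 1[y<x_i^0]$, where $x_i^0$ is its initial location. The algorithm is given in Figure 1.

> When a function $f$ with minimizer $r$ arrives:
>
> (i) If a server is at $r$, do nothing. Otherwise let $j\in\{0,\dots,k\}$ be the number of servers to the left of $r$.
>
> (ii) Push server $j$ rightward and server $j+1$ leftward, both by size $\delta$. If $j=0$ or $j=k$, push only the server that exists.
>
> (iii) Choose $\delta$ by increasing it from 0 until one of the pushes is full or a server reaches $r$.

■ **Figure 1** The algorithm $\mathcal D$.

By Lemma 2.1(1), the locations are continuous in $\delta$. Hence no server crosses $r$, and the servers stay in order. We write $S_j$ and $S_{j+1}$ for the swept regions, and $H_t$ and $M_t$ for the hit and movement costs at time $t$. Terms that refer to server $0$ or $k+1$ are always omitted.

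The distortions are derived from a rule for sharing the hit cost between the two pushed servers. Such a rule consists of Lipschitz *charges* $a_i,b_i:[0,1]\to[0,\infty)$ for $i=1,\dots,k$. The charges are *valid* for an input if every step that reaches (ii) satisfies
$$H_t\le2\iint_{S_j}a_j(p_j(u))+2\iint_{S_{j+1}}b_{j+1}(p_{j+1}(u)).\tag{1}$$

Put $g_i=a_i+b_i$, and define $c_i>\max g_i$ by
$$\int_0^1\frac{dq}{c_i-g_i(q)}=1.\tag{2}$$
There is a unique solution: since $g_i$ is Lipschitz, the integral decreases continuously from $\infty$ to 0 as $c_i$ grows. We let $p_i$ solve
$$p_i'(u)=c_i-g_i(p_i(u)),\qquad p_i(0)=0.\tag{3}$$
Equation (2) says exactly that $p_i(1)=1$, so $p_i$ is a distortion. It also implies $c_i\ge1$.

Let $C=\sum_ic_i$, and define
$$\gamma_i(u)=\sum_{m>i}c_m-\sum_{m<i}c_m+(a_i-b_i)(p_i(u)),\qquad\Gamma_i=\int_0^1\gamma_i(u)\,du .$$
Since $|a_i-b_i|\le g_i<c_i$, we have $|\gamma_i|\le C$ and $\Gamma_1\ge\dots\ge\Gamma_k$.

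Let $x_1^*\le\dots\le x_k^*$ be the offline locations. Keeping them sorted does not increase the movement cost. The potential function is
$$\Phi=\sum_{i=1}^k\left(\int_{y<x_i^*}\int_{z_i(y)}^1\big(C+\gamma_i(u)\big)\,du\,dy+\int_{y\ge x_i^*}\int_0^{z_i(y)}\big(C-\gamma_i(u)\big)\,du\,dy\right).$$
It is finite, nonnegative and initially zero. For $k=1$, $a_1(q)=1-q$ and $b_1(q)=q$, it is the potential of [3].

In each step we let the offline servers move first. We write $H_t^*$ for their hit cost.

► **Lemma 3.1.** *Moving $x_i^*$ by a signed amount $\Delta$ increases $\Phi$ by at most $C|\Delta|+\Gamma_i\Delta$.*

**Proof.** At any $y$, the first inner integral minus the second equals $C(1-2z_i(y))+\Gamma_i$. Integrate this over the interval crossed, using $|1-2z_i(y)|\le1$. ◀

► **Lemma 3.2.** *If (1) holds, then the move of $\mathcal D$ satisfies $H_t+M_t+\Delta\Phi\le C H_t^*$.*

**Proof.** If a server is already at $r$, the left side is zero. Otherwise let $C_j=\sum_{m\le j}c_m$. By (1) and Lemma 2.1(1), the left side is bounded by an integral over $S_j$ plus an integral over $S_{j+1}$.

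Using (3), the integrand on $S_j$ is
$$2a_j(p_j)+p_j'+C-\gamma_j-2C\,\mathbf 1[y<x_j^*]\;=\;2C_j-2C\,\mathbf 1[y<x_j^*].$$
The integrand on $S_{j+1}$ is
$$2b_{j+1}(p_{j+1})+p_{j+1}'+C+\gamma_{j+1}-2C\,\mathbf 1[y\ge x_{j+1}^*]\;=\;2(C-C_j)-2C\,\mathbf 1[y\ge x_{j+1}^*].$$

Let $G$ be the area of the part of $S_j$ with $y<x_j^*$. Let $G'$ be the area of the part of $S_{j+1}$ with $y\ge x_{j+1}^*$. Each swept region has area $\delta$, so
$$H_t+M_t+\Delta\Phi\le2C(\delta-G-G').$$
This also holds for $j=0$ and $j=k$, because $C_0=0$ and $C_k=C$.

Choose $m$ with $H_t^*=f(x_m^*)$. If $m\le j$, then $x_m^*\le x_j^*$, so $\delta-G$ is at most the area of the part of $S_j$ with $y\ge x_m^*$. By Lemma 2.1(3), this is at most $H_t^*/2$. If $m\ge j+1$, the symmetric argument gives $\delta-G'\le H_t^*/2$. ◀

We now sum Lemmas 3.1 and 3.2 over time. The terms $\Gamma_i\Delta$ telescope to $\sum_i\Gamma_i(x_i^*-x_i^0)$, where the $x_i^*$ are the final offline locations. Let $\bar x^*$ be their average. The $\Gamma_i$ are nonincreasing and the $x_i^*$ are nondecreasing, so Chebyshev's sum inequality gives $\sum_i\Gamma_ix_i^*\le\bar x^*\sum_i\Gamma_i$. Thus valid charges imply
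$$\mathrm{ALG}\le C\cdot\mathrm{OPT}+\bar x^*\sum_i\Gamma_i-\sum_i\Gamma_ix_i^0.\tag{4}$$

► **Theorem 3.3.** *For every $k\ge1$ there are charges for which $\mathcal D$ is $(1.771k+0.27)$-competitive for $k$-OCO. The additive constant is zero if all servers start at the same point.*

**Proof.** Take $a_k(q)=1-q$ and $b_1(q)=q$. For the remaining charges take
$$a_i(q)=\tfrac14+(\tfrac12-q)^+\quad(i<k),\qquad b_i(q)=\tfrac14+(q-\tfrac12)^+\quad(i>1).$$

We check (1). If a server reaches $r$, then $H_t=0$. Otherwise some push is full. For $j\in\{0,k\}$, inequality (1) follows directly from Lemma 2.1(2). For $0<j<k$, suppose that the push of server $j$ is full, the other case being symmetric. Since $1-q\le a_j(q)+\frac14$,
$$H_t\le2\iint_{S_j}(1-p_j(u))\le2\iint_{S_j}a_j(p_j(u))+\frac\delta2 .$$
The second integral term of (1) is at least $\delta/2$, because $b_{j+1}\ge\frac14$. So the charges are valid.

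The charges satisfy $a_{k+1-i}(q)=b_i(1-q)$. It follows that $c_{k+1-i}=c_i$, that $p_{k+1-i}(u)=1-p_i(1-u)$, and that $\Gamma_{k+1-i}=-\Gamma_i$. Hence $\sum_i\Gamma_i=0$. By (4), $\mathcal D$ is $C$-competitive, and the additive constant vanishes when the $x_i^0$ coincide.

It remains to compute $C$. For $k=1$ we have $g_1=1$ and $C=2$. Now let $k\ge2$. For $1<i<k$ we have $g_i(q)=\max\{q,1-q\}$, so (2) reads
$$2\ln\frac{c_i-1/2}{c_i-1}=1 .$$
Its solution is $c_i=B<1.771$. For $i\in\{1,k\}$, equation (2) reads
$$\ln\frac{c_i-3/4}{c_i-5/4}+\frac1{2(c_i-3/4)}=1 .$$
At $c_i=1.906$ the left side is less than $0.5667+0.4326<1$, so the solution is below $1.906$. Therefore $C<1.771(k-2)+3.812=1.771k+0.27$. ◀

### 3.1 Allowing Infinite Values

The results extend to closed convex functions $f$ that attain a finite minimum but may take the value $+\infty$. Replace $f$ by the finite convex function
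$$\hat f(x)=\min_v\big(f(v)+2|x-v|\big)\le f(x).$$
A solution for $\hat f$ becomes a solution for $f$ by sending the serving server to the minimizing $v$ and returning it during the next move. This works online and does not increase the cost. So the two requests are equivalent, both online and offline.

In particular, for a one-sided function it makes no difference whether locations to the left of $r$ are steeply penalized or forbidden.

## 4 One-Sided and Vee-Shaped Functions

For these classes we can predict which server will bear the hit cost, and this allows smaller charges. We use the following solutions of (2): $c_i=1$ for $g_i=0$; $c_i=\sigma$ for $g_i(q)=q$ or $g_i(q)=1-q$; and $c_i=2$ for $g_i=1$.

► **Theorem 4.1.** *Suppose that all requests are one-sided, and that their minimizers and the initial locations lie in $[0,\infty)$. Then there are charges for which $\mathcal D$ is $k\sigma$-competitive. The additive constant is zero if all servers start at 0.*

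**Proof.** Let $\mathcal D$ use the minimizer $r$ from the definition of one-sidedness. Take $a_i=0$ and $b_i(q)=q$, so that $c_i=\sigma$ for all $i$.

A full rightward push sets $z_j(y)=1$ for all $y<r$, which forces $x_j\ge r$. So in every step with $H_t>0$, it is the leftward push that is full. Lemma 2.1(2) then gives (1).

Projecting the offline solution onto $[0,\infty)$ does not increase its cost, so we may assume $\bar x^*\ge0$. Since the $c_i$ are equal, $\sum_i\Gamma_i=-\sum_i\int_0^1p_i\le0$. The claim follows from (4). ◀

► **Theorem 4.2.** *Suppose that all requests are vee-shaped, with minimizers in a known set $\{v_0<\dots<v_k\}$. Then there is a $(2+(k-1)\sigma)$-competitive algorithm, whose additive constant may depend on this set.*

**Proof.** At constant cost, move each server $i$ to $v_{i-1}$, and then run $\mathcal D$. Let $d_i=v_i-v_{i-1}$.

By induction, $z_i$ equals 1 to the left of $v_{i-1}$, equals 0 to the right of $v_i$, and is constant in between. Indeed, under this invariant a request at an unoccupied point $v_j$ pushes servers $j$ and $j+1$, and these pushes preserve the invariant.

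Assign $v_0$ to server 1 and $v_k$ to server $k$. For $0<j<k$, assign $v_j$ to server $j$ if $d_j\le d_{j+1}$, and to server $j+1$ otherwise.

Consider a request $\alpha|x-v_j|$ after which no server is at $v_j$. A full push of server $i\in\{j,j+1\}$ has size at most $\alpha d_i/2$, with equality if it does not bring the server to $v_j$. So if the push of the unassigned server is full, then $\delta$ is large enough that the other push is full too. Thus the push of the assigned server is always full.

Let $a_i(q)=1-q$ if $v_i$ is assigned to server $i$, and let $b_i(q)=q$ if $v_{i-1}$ is assigned to server $i$. Let all other charges be zero. These charges are valid by Lemma 2.1(2).

If $n_i=0,1,2$ points are assigned to server $i$, then $c_i=1,\sigma,2$ respectively. In each case $c_i\le\sigma+(2-\sigma)(n_i-1)$. Since $\sum_in_i=k+1$, we get $C\le2+(k-1)\sigma$. The offline servers may be confined to $[v_0,v_k]$, so the other terms of (4) are bounded. ◀

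## 5 Lower Bounds

All three lower bounds use the same adversary. For each class of functions we define $h_0,\dots,h_k:[0,1]^2\to[0,1]$ as follows.

| Class | $h_0(y,q)$ | $h_j(y,q)$ for $0<j<k$ | $h_k(y,q)$ |
|---|---|---|---|
| convex | $q$ | $\max\{1-y,q\}$ | $1-y$ |
| vee-shaped | $q$ | $1-y$ | $1-y$ |
| one-sided | $q$ | $q$ | $0$ |

Informally, $h_j(y,q)$ is the hit cost that the adversary can extract at point $j$ when the servers on its left and right are at relative locations $y$ and $q$ in their gaps. Each $h_j$ is nonincreasing in $y$ and nondecreasing in $q$.

### 5.1 The Adversary

► **Lemma 5.1.** *Fix one of the three classes. Let $m_0,\dots,m_k$ be Lipschitz functions on $[0,1]$, with $m_0(q)=q$ and with $m_k$ equal to a constant $c>0$. Suppose that for $1\le j\le k$ the function*
$$s_j(y,q)=m_j(q)-m_{j-1}(y)-h_j(y,q)$$
*is positive on $[0,1]^2$ and satisfies*
$$\int_0^1\frac{dy}{s_j(y,q)}\ge1\qquad\text{for all }q\in[0,1].\tag{5}$$
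*Then for every $c'<c$ there is a set of $k+1$ points in $[0,\infty)$ such that no deterministic algorithm is $c'$-competitive on functions of the class with minimizers in this set.*

**Proof.** Let $\rho>0$ be small. Put
$$\varepsilon=\rho^{k+1},\qquad d_i=\rho^{k-i},\qquad v_0=0,\qquad v_i=v_{i-1}+d_i .$$
Constants in $O(\cdot)$ depend only on $k$ and the functions $m_j$. We write "const" for quantities that do not depend on the number of steps. By compactness, the $s_j$ are bounded away from zero.

**Requests.** Keep the online servers sorted. Let $y_i$ be the number $(x_i-v_{i-1})/d_i$ truncated to $[0,1]$, and set $y_0=0$ and $y_{k+1}=1$. The online movement cost in any step is at least $\sum_id_i|\Delta y_i|$.

The *hard request* at $v_j$ is $2|x-v_j|$. It belongs to all three classes. The *soft requests* at $v_j$ are
$$L_j(x)=\frac{\varepsilon|x-v_j|}{d_j}\quad(j\ge1),\qquad R_j(x)=\max\Big\{2(v_j-x),\ \frac{\varepsilon(x-v_j)}{d_{j+1}}\Big\}\quad(j<k).$$
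The convex class uses all of these. The vee-shaped class uses the $L_j$, together with $\varepsilon|x-v_0|/d_1$ in place of $R_0$. The one-sided class uses the $R_j$, and for this class a soft request at $v_k$ means that nothing is issued.

Servers $1,\dots,j$ are at or to the left of $x_j$, and the others are at or to the right of $x_{j+1}$. Hence the hit costs of $L_j$ and $R_j$ are at least
$$\varepsilon\min\{1-y_j,\ y_{j+1}/\rho\}\qquad\text{and}\qquad\varepsilon\min\{(1-y_j)/\rho,\ y_{j+1}\},$$
respectively. The second bound also holds for the replacement of $R_0$.

If $y_j\le1-\rho$ and $y_{j+1}\ge\rho$, these expressions equal $\varepsilon(1-y_j)$ and $\varepsilon y_{j+1}$. A move of cost $M_t$ changes either expression by at most $\varepsilon M_t/(\rho d_1)=\rho M_t$. So in this situation the class has a soft request at $v_j$ such that, however the algorithm responds,
$$H_t+\rho M_t\ge\varepsilon\,h_j(y_j,y_{j+1}),\tag{6}$$
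where the $y_i$ are taken before the response.

**Strategy.** The adversary maintains reference locations $\theta_1,\dots,\theta_k$, initially $1/2$. When arguments are omitted, $h_i$ and $s_i$ are evaluated at $(\theta_i,\theta_{i+1})$ at the start of the step. These values do not depend on $\theta_0$ or $\theta_{k+1}$, which we fix at $1/2$. We set $s_0=s_{k+1}=0$.

In each step, let $j\in\{0,\dots,k\}$ be the largest index with $y_j\le\theta_j$. Then $y_{j+1}>\theta_{j+1}$.

- **Hard step.** If $\theta_j\ge1-2\rho$ or $\theta_{j+1}\le2\rho$, issue the hard request at $v_j$ and leave $\theta$ unchanged.
- **Soft step.** Otherwise, increase $\theta_j$ by $\varepsilon s_j/(2d_j)$ if $j\ge1$, and decrease $\theta_{j+1}$ by $\varepsilon s_{j+1}/(2d_{j+1})$ if $j<k$. Then issue a soft request at $v_j$ that satisfies (6).

Each change of a reference location is $O(\rho^2)$, so all $\theta_i$ remain in $[\rho,1-\rho]$. In particular $y_j\le1-\rho$ and $y_{j+1}\ge\rho$, as (6) requires. Let $n$ be the number of soft steps so far.

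**Separation of scales.** For a Lipschitz function $F$ on $[0,1]^2$ and $1\le i\le k$, define
$$I_i[F]=2d_i\int_{2\rho}^{\theta_i}\frac{F(y,\theta_{i+1})}{s_i(y,\theta_{i+1})}\,dy .$$
We use this only for a fixed finite collection of functions $F$. In a soft step at $v_j$,
$$\Delta I_i[F]=\varepsilon F(\theta_i,\theta_{i+1})\big(\mathbf 1[i=j]-\mathbf 1[i=j+1]\big)+O(\rho\varepsilon).\tag{7}$$
Indeed, the change of $\theta_i$ gives the main term, with error $O(\varepsilon^2/d_i)=O(\rho^2\varepsilon)$. The change of $\theta_{i+1}$ is $O(\varepsilon/d_{i+1})$, so it contributes $O(\varepsilon d_i/d_{i+1})=O(\rho\varepsilon)$.

**The online cost.** Every change of $\theta_i$ is directed away from the current $y_i$, so it increases $|\theta_i-y_i|$ by $|\Delta\theta_i|$. This distance never exceeds 1, and only online movement can decrease it. Thus $\sum_t|\Delta y_i|\ge\sum_t|\Delta\theta_i|-1$. Together with (6) and the monotonicity of $h_j$, this gives
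$$(1+\rho)\,\mathrm{ALG}\ge\sum_{\text{soft steps}}\varepsilon\Big(h_j+\frac{s_j+s_{j+1}}2\Big)-\text{const}.\tag{8}$$

For $1\le i\le k$ let
$$F_i(y,q)=m_{i-1}(y)+\frac{s_i(y,q)}2-\frac{ic}{k+1},$$
and let $F_0=F_{k+1}=0$. Evaluate each $F_i$ at $(\theta_i,\theta_{i+1})$. The definition of $s_j$ gives
$$h_j+\frac{s_j+s_{j+1}}2=\frac c{k+1}+F_{j+1}-F_j\qquad(0\le j\le k).$$
For $j=0$ this uses $m_0(q)=q$, and for $j=k$ it uses $m_k=c$.

By (7), a soft step at $v_j$ changes the bounded quantity $\sum_iI_i[F_i]$ by $\varepsilon(F_j-F_{j+1})+O(\rho\varepsilon)$. Hard steps do not change it. So (8) telescopes to
$$(1+\rho)\,\mathrm{ALG}\ge\varepsilon n\Big(\frac c{k+1}-O(\rho)\Big)-\text{const}.\tag{9}$$

**The offline cost.** Let $K_\ell$ be the configuration that occupies all of $v_0,\dots,v_k$ except $v_\ell$. Moving between $K_{\ell-1}$ and $K_\ell$ costs $d_\ell$. Every request at $v_j$ is free in $K_\ell$ for $\ell\ne j$, and a soft request at $v_j$ costs at most $\varepsilon$ in $K_j$.

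By (5), there is a $\kappa$ with $1\le\kappa\le1+O(\rho)$ such that $\kappa\int_{2\rho}^{1-2\rho}dy/s_i(y,q)\ge1$ for all $i$ and $q$. Let $n_0$ be the number of soft steps at $v_0$ so far. For constants $W$ and $A$, define
$$w_\ell=W+A\rho\varepsilon n+\kappa\varepsilon n_0+\sum_{i=1}^{\ell}\big(\kappa I_i[1]-d_i\big)\qquad(0\le\ell\le k).$$
Note that
$$\mathbf 1[j=0]+\sum_{i=1}^\ell\big(\mathbf 1[i=j]-\mathbf 1[i=j+1]\big)=\mathbf 1[\ell=j].$$
Hence, by (7), we can choose $A=O(1)$ so that every soft step at $v_j$ satisfies
$$\varepsilon\,\mathbf 1[\ell=j]\le\Delta w_\ell\le\varepsilon\,\mathbf 1[\ell=j]+O(\rho\varepsilon).\tag{10}$$

We claim that for every $\ell$, an offline solution can serve all requests so far and then move to $K_\ell$ at total cost at most $w_\ell$. This holds initially if $W$ is large enough. Soft steps preserve it by (10).

For a hard step at $v_j$, only the case $\ell=j$ needs an argument.

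- If $\theta_j\ge1-2\rho$, then $\kappa I_j[1]\ge2d_j$, so $w_j\ge w_{j-1}+d_j$. Serve the request in $K_{j-1}$ and then move to $K_j$.
- If $\theta_{j+1}\le2\rho$, then $I_{j+1}[1]\le0$, so $w_j\ge w_{j+1}+d_{j+1}$. Serve the request in $K_{j+1}$ and then move to $K_j$.

This proves the claim. Averaging over $\ell$ and using (10), we obtain
$$\mathrm{OPT}\le\varepsilon n\Big(\frac1{k+1}+O(\rho)\Big)+\text{const}.\tag{11}$$

**Conclusion.** By (9) and (11), $\mathrm{ALG}\ge(c-O(\rho))\,\mathrm{OPT}-\text{const}$.

Moreover, ALG tends to infinity. If there are infinitely many soft steps, this follows from (9). Otherwise there are infinitely many hard steps. Before each of them, every online server is at distance at least $\rho d_1$ from the requested point, so the step costs at least $\rho d_1$.

Choose $\rho$ so that $c-O(\rho)>c'$. For a $c'$-competitive algorithm, OPT would then be bounded, and hence so would ALG. This is a contradiction. ◀

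### 5.2 Lower Bounds for One-Sided and Vee-Shaped Functions

The next theorem shows that the ratios in Theorems 4.1 and 4.2 cannot be improved.

► **Theorem 5.2.** *No deterministic algorithm has ratio below $k\sigma$ for one-sided functions on $[0,\infty)$. For every $c'<2+(k-1)\sigma$, there is a set of $k+1$ points such that no deterministic algorithm is $c'$-competitive for vee-shaped functions with minimizers in this set.*

**Proof.** For one-sided functions take $m_j(q)=j\sigma+q$ for $j<k$, and $m_k=k\sigma$. Then $s_j(y,q)=\sigma-y$ for every $j$.

For vee-shaped functions take $m_j=2+(j-1)\sigma$ for $j\ge1$. Then $s_1=1$, and $s_j(y,q)=\sigma-1+y$ for $j\ge2$.

All these functions are positive. Since $\ln\frac\sigma{\sigma-1}=1$, they satisfy (5) with equality. Now apply Lemma 5.1. ◀

### 5.3 General Lower Bound

With arbitrary convex functions the adversary can choose which side of a request is steep. It can therefore charge whichever of the two neighboring servers is farther away, relative to its own gap.

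► **Theorem 5.3.** *For every $k\ge1$, no deterministic algorithm for $k$-OCO is $c'$-competitive with $c'<(5k+1)/3$.*

**Proof.** Let $\bar h_j(q)=\int_0^1h_j(y,q)\,dy$. Then
$$\bar h_0(q)=q,\qquad\bar h_j(q)=\frac{1+q^2}2\quad(0<j<k),\qquad\bar h_k(q)=\frac12 .$$
Put $m_0(q)=q$, and for $1\le j\le k$ put
$$m_j(q)=1+\int_0^1m_{j-1}(y)\,dy+\bar h_j(q).$$
Since $m_{j-1}$ and $\bar h_{j-1}$ differ by a constant,
$$s_j(y,q)=1-\Big(\bar h_{j-1}(y)-\int_0^1\bar h_{j-1}\Big)-\Big(h_j(y,q)-\bar h_j(q)\Big).$$

The first bracket is at most $1/2$, and equality requires $y=1$. The second is at most $1/2$, and equality requires $y=0$. Hence $s_j>0$. Both brackets integrate to zero over $y$, so $\int_0^1s_j(y,q)\,dy=1$. Jensen's inequality then gives (5).

Finally, $\int_0^1m_0=1/2$. For $0<j<k$ we have $\int_0^1\bar h_j=2/3$, and so $\int_0^1m_j=\int_0^1m_{j-1}+5/3$. Therefore $m_k$ is the constant
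$$1+\Big(\frac12+\frac{5(k-1)}3\Big)+\frac12=\frac{5k+1}3 .$$
The theorem follows from Lemma 5.1. ◀

The exact ratio for general convex functions remains open when $k\ge2$. It is strictly larger than $(5k+1)/3$: in this case $s_k$ is not constant, so (5) is strict for $j=k$ and $m_k$ can be increased slightly. For vee-shaped functions, we conjecture that the optimal deterministic ratio is $(\sigma+o(1))k$ even when the minimizers are unrestricted.
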